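# Targeted Regularization without Cross-Fitting: Double Robustness of Interpolating Kernel-Regime Networks for Continuous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of dose-response curves are often debiased by *targeted regularization*, which trains a correction term and the outcome network together on the same data. Its existing rate guarantees exclude networks that can memorize their outcomes. We remove this restriction for networks in the kernel regime, by showing that in high dimension joint training implicitly performs leave-one-out cross-fitting.

Assume strict positivity, $a$ derivatives in the dose, a well-conditioned regularized Gram matrix, and a bounded weight function chosen independently of the sample. The integrated absolute error is then $O\{n^{-a/(2a+1)}+r_1(r_2+\eta)\}$ under weight decay, early stopping or exact interpolation. Here $r_1$ and $r_2$ measure the errors of the outcome model and the weights, and $\eta=O(p^{-1/2})$ for Lipschitz features of concentrated $p$-dimensional covariates. A slower rate holds for outcome-free weights computed on the same sample, under a nondegeneracy condition.

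For a single target population, with weight decay or interpolation, we prove that targeting is uniformly consistent *if and only if* the leave-one-out variances of the sample points are asymptotically equal. In a solvable example with the true weights, joint training under one loss is consistent, whereas a weighted loss alone, post hoc correction, and the two-term loss of Dragonnet and VCNet are not.

## 1 Introduction

Many treatments in medicine, economics and environmental health are doses. Their effect is summarized by the *Average Dose-Response Function (ADRF)*, the mean outcome if everyone received a given dose. In observational studies, doubly robust estimators of the ADRF combine an outcome regression with weights, and they are consistent if either is correct (Kennedy et al., 2017).

Neural implementations build the correction into training. Dragonnet (Shi et al., 2019) and VCNet (Nie et al., 2021) add a targeting loss to the outcome loss. The Weighted Spline-Expanded Network (WSENet) of Liu, Park and Chen (2026) uses a different construction, Weighted Targeted Regularization (WTR). It has a single loss, in which the weights both multiply the squared errors and enter as a regressor, the "clever covariate".

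None of these methods uses cross-fitting. The theorems stated for VCNet and WSENet instead assume that the network class has Rademacher complexity $O(n^{-1/2})$. A network that can memorize its outcomes has complexity of order one. The difficulty is real: when all training residuals vanish, the empirical influence-function equation holds whatever the bias may be.

WTR also raises a question of its own. In classical theory, a weighted regression with a free dose effect is already doubly robust, so the clever covariate looks redundant. Yet Liu et al. report large gains from adding it.

We address both issues for models that are linear in their trained parameters. These include infinitely wide networks in the tangent-kernel regime and output layers trained on a fixed encoder. In high dimension, the clever covariate turns out to absorb the bias caused by overfitting. We make three contributions.

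1. **Double robustness under memorization.** Under the assumptions of Sections 3 and 4, and with a corrected final averaging step, WTR attains the oracle rate up to the term $r_1(r_2+\eta)$. No consistency of the fitted network is required (Theorem 1). Theorem 2 allows the weights to be computed on the same sample, under a nondegeneracy condition.
2. **A characterization.** For one target population and any bounded, well-conditioned kernel, uniform consistency of targeting under weight decay or interpolation is equivalent to an observable property of the design (Theorem 3).
3. **A separation.** Three standard corrections fail in an example where WTR succeeds, and the dimension term in Theorem 1 cannot be improved in general (Theorem 4).

## 2 Related Work

**Targeted Regularization and Clever Covariates.** Using inverse propensities as regressors is classical (Bang and Robins, 2005). Ray and van der Vaart (2020) add such a term to a Gaussian process prior, which gives an augmented kernel like ours. They work under posterior contraction and empirical-process conditions. Nie et al. (2021) and Liu et al. (2026) state the $L^2$ rate $n^{-1/3}\sqrt{\log n}$ plus a product of nuisance errors, under the Rademacher condition above.

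**Debiasing with and without Sample Splitting.** Cross-fitting removes complexity conditions by refitting (Chernozhukov et al., 2018). Chen et al. (2022) avoid it for learners with leave-one-out stability $o(n^{-1/2})$. A noisy interpolator violates this, since its prediction at a deleted point changes by order one. Other approaches use Donsker classes (Hirshberg and Wager, 2021), localized complexity with a split sample (Gu et al., 2026), or least-squares sieves (Han and Ding, 2026). Karim (2026) reports in simulations that single-fit targeting loses coverage with interpolating learners. Closest in spirit are the explicit degrees-of-freedom corrections of Bellec and Zhang (2022) and Celentano and Wainwright (2023), for Gaussian designs and linear outcomes. We allow arbitrary bounded outcome regressions and use no explicit adjustment.

**Overparameterized Regression.** Loss weights are known to lose their effect at interpolation (Byrd and Lipton, 2019). Our proofs use several existing ideas:

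- deletion formulas (Allen, 1974) and the covariance argument for leave-one-out averages (Devroye and Wagner, 1979);
- concentration of leave-one-out quadratic forms (El Karoui et al., 2013; Louart et al., 2018);
- the ridge-like effect of high-degree features (Ghorbani et al., 2021);
- contour representations of gradient flow (Liao and Couillet, 2018).

## 3 Problem Setting

We observe i.i.d. $O_i=(Z_i,Y_i)$, $i\le n$, with $Z_i=(X_i,T_i)\in\mathbb R^p\times[0,1]$. Let $F$ and $P$ be the laws of $X$ and $Z$, let $\mu(z)=\mathbb E(Y\mid Z=z)$, and let $w(x,t)=1/f(t\mid x)$. Fix $L\ge1$ and an integer $a\ge1$.

**Assumption 1 (Identification and Positivity):** $Y=Y(T)$, $Y(t)\perp T\mid X$, and $1/L\le f(t\mid x)\le L$.

The ADRF is then $\varphi(t)=\int\mu(x,t)\,dF(x)$.

**Assumption 2 (Outcome):** $\mathbb E(Y^2\mid Z)\le L$, and the derivatives of $\varphi$ up to order $a$ are bounded by $L$.

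Neither $\mu$ nor $w$ needs to be smooth. Derivatives are understood in the weak sense. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms on $[0,1]$, $\|\cdot\|_P$ for the $L^2(P)$ norm, and $\|y\|_n^2=n^{-1}\sum_i|y_i|^2$. A function is identified with its vector of sample values when convenient. The *design* is $(Z_1,\dots,Z_n)$.

## 4 Methodology

### 4.1 Network Structure

The network is $\theta^\top\psi(z)$, where $\psi$ takes values in $\ell^2$. The feature map may depend on $n$ and $p$, but not on the sample.

**Assumption 3 (Features):** $\|\partial_t^j\psi(x,t)\|\le L$ for $0\le j\le a$.

Divide $[0,1]$ into $K\le n$ equal bins, and let $V_d$ be the piecewise polynomials of degree at most $d$. Let $b(t)$ be $K^{-1/2}$ times the orthonormal piecewise Legendre basis of $V_{2a-2}$. Given weights $\hat w\in[1/L,L]$, the targeted model is
$$m(z)=\theta^\top\psi(z)+A_0^\top b(t)+\epsilon(t)\hat w(z),\qquad \epsilon(t)=A^\top b(t),\tag{1}$$
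with parameter $\Theta=(\theta,A_0,A)$.

### 4.2 Loss Function and Training

All parameters are trained on the single loss
$$\sum_{i=1}^n\omega_i\{Y_i-m(Z_i)\}^2.\tag{2}$$
We allow $\omega_i=\hat w_i$, which is WTR, and also $\omega_i=1$. Fix $\lambda_0\in[0,L]$. For $\lambda_0>0$ we consider two training rules:

- *Weight decay* minimizes (2) plus $\lambda_0\|\Theta\|^2$.
- *Early stopping* runs gradient flow on half of (2), from zero until time $1/\lambda_0$.

For $\lambda_0=0$ we use their common limit, the minimum-norm *interpolant*.

**Assumption 4 (Conditioning):** For $n+1$ observations, the matrix $(\psi(Z_i)^\top\psi(Z_j))_{ij}+\lambda_0\operatorname{diag}(1/\omega_i)$ is $\succeq I/L$ with probability at least $1-n^{-3}$.

This is automatic, after enlarging $L$, when $\lambda_0$ is bounded away from zero. Proposition 1 verifies it for interpolating wide networks. If the inequality fails for the observed sample, we set the fit to zero.

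### 4.3 The Dose-Response Estimator

Let $\Pi$ be the orthogonal projection onto $V_{a-1}$. Let $\Pi_s\in V_{a-1}$ represent evaluation at $s$, so that $\int v\,\Pi_s=v(s)$ for $v\in V_{a-1}$. We estimate the ADRF by the smoothed plug-in
$$\hat\varphi=\frac1n\sum_i\Pi\,\hat m(X_i,\cdot).\tag{3}$$

Balancing methods such as that of Huling et al. (2024) return weights only at the sample points. In that case, let $\hat g$ be the sum of the first two fitted terms of (1), and use
$$\tilde\varphi=\frac1n\sum_i\Pi\,\hat g(X_i,\cdot)+\frac1n\sum_i\hat w_i^2\,\hat\epsilon(T_i)\,\Pi_{T_i}.\tag{4}$$
Liu et al. instead average $\hat\epsilon(t)\hat w_i$ over the observed weights. Theorem 4 shows that this step must be changed.

To see why (3) can work, consider weight decay with $\omega_i=\hat w_i$, and let $\alpha_i$ be the dual coefficient of observation $i$. Its leave-one-out residual is $\alpha_i(\lambda_0/\hat w_i+\sigma_i^2)$, where $\sigma_i^2$ is the kernel variance at $Z_i$ left unexplained by the other points. A cross-fitted correction would therefore be a local average of
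$$\lambda_0\alpha_i+\sigma_i^2\,\hat w_i\alpha_i .$$
Training $A_0$ makes local averages of $\alpha_i$ small. Training $A$ does the same for $\hat w_i\alpha_i$. If $\sigma_i^2$ is nearly a function of the dose alone, the cross-fitted correction is thus already close to zero. Classical theory has $\sigma_i^2\approx0$, which is why it sees no need for the clever covariate in a weighted loss.

### 4.4 Theoretical Properties

Define the outcome-model error
$$r_1=\inf_\theta\big\{\|\mu-\theta^\top\psi\|_P+\|\theta\|/\sqrt n\big\}.$$
It is always at most $\sqrt L$, and it does not depend on the noise. Define the concentration constant of the features by
$$\eta^2=\sup_{t,t',B}\operatorname{Var}\{\psi(X,t)^\top B\,\psi(X,t')\},$$
where $B$ is the identity or a complex matrix of operator norm at most one and rank at most $n$. Unless stated otherwise, constants $C,c>0$ depend only on $L$ and $a$.

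**Theorem 1 (Double robustness without cross-fitting):** Suppose Assumptions 1–4 hold and $\hat w$ is a fixed function, for instance one estimated on independent data. Let $r_2=\|\hat w-w\|_P$ and $K\asymp n^{1/(2a+1)}$. For either choice of $\omega$, under weight decay, early stopping or interpolation,
$$\mathbb E\|\hat\varphi-\varphi\|_1\le C\big\{n^{-a/(2a+1)}+r_1(r_2+\eta)\big\}.$$

The first term is the minimax rate in a randomized trial (Stone, 1982).

**Proposition 1 (High-dimensional covariates):**

(a) If $\operatorname{Var}g(X)\le L/p$ for every 1-Lipschitz $g$, and each $\psi(\cdot,t)$ is $L$-Lipschitz, then $\eta\le Cp^{-1/2}$.

(b) Let $X$ have density at most $L$ with respect to the uniform law on the unit sphere, and let $n\le p^\ell$ for a fixed integer $\ell$. Suppose
$$\psi(x,t)^\top\psi(x',t')=\kappa(x^\top x')\,N(t)^\top N(t').$$
Here $N$ is a fixed B-spline basis of degree at least $a$ with simple interior knots. The function $\kappa(u)=\sum_jc_ju^j$ is fixed and non-polynomial, with summable $c_j\ge0$. Then, for large $p$, Assumptions 3–4 hold for all $\lambda_0\in[0,L]$, and $\eta\le Cp^{-1/2}$. The constants may also depend on $\ell,\kappa,N$.

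Part (b) covers the tangent kernel of $g(x)^\top N(t)$, where $g$ is an infinitely wide fully connected ReLU encoder of any fixed depth (Jacot et al., 2018; Bietti and Bach, 2021). For example, take $a=2$, the true weights, and $p\ge n^{4/5}$. Trained to zero loss on noisy outcomes, this network estimates the ADRF at the optimal rate $n^{-2/5}$, however poorly it predicts.

The next result uses no independent data. Let $H$ have rows $\hat w_ib(T_i)^\top$, and let $G_0$ be the Gram matrix of the features $(\psi,b)$ plus $\lambda_0I$.

**Theorem 2 (Weights from the same sample):** Suppose Assumptions 1–4 hold, and either $\omega_i=1$ or $\lambda_0=0$. Let $\hat w\in[1/L,L]^n$ be any function of the design with $\max_i|\hat w_i-w(Z_i)|=O_p(r_2)$. Assume that, with probability tending to one,
$$H^\top G_0^{-1}H\succeq \frac{n}{LK}I.\tag{5}$$
For $K\asymp n^{1/(2a+2)}$ and each training rule,
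$$\|\tilde\varphi-\varphi\|_1=O_p\big\{n^{-a/(2a+2)}+r_1\big(r_2\sqrt{\log n}+\eta\big)\big\}.$$

Condition (5) can be checked without outcomes. It says that the rest of the model cannot cheaply reproduce the clever covariate. For $a=2$ the leading term is $n^{-1/3}$, the exponent stated by Liu et al., now without a Rademacher condition on either nuisance.

We next show that equality of leave-one-out variances is also necessary. Consider one target population, with law proportional to $h\,dP$. For example, $P$ may be the covariate law in one treatment arm and $h$ the true inverse propensity. Fit $m=\theta^\top\psi+\epsilon h$, with scalar $\epsilon$ and $\omega_i=1$, by weight decay or interpolation. Up to normalization, the worst-case error of the plug-in mean is
$$\mathcal B_n=\sup\mathbb E\Big|\int h(\mu-\hat m)\,dP\Big|,$$
where the supremum is over $1\le h\le3$ and outcome laws with $|Y|\le1$.

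Let $G$ be the Gram matrix of $\psi$ plus $\lambda_0I$, and let $s_i=1/(G^{-1})_{ii}$ be the leave-one-out variances. Define
$$\Delta_n=\mathbb E\Big[\Big(\frac1n\sum_is_i\Big)\Big(\frac1n\sum_i\frac1{s_i}\Big)-1\ ;\ G\succeq I/L\Big].$$
The integrand is comparable to the sample variance of the $s_i$.

**Theorem 3 (Characterization):** Let $P$ be non-atomic, let $\|\psi\|\le L$ with one coordinate equal to $1$, and let Assumption 4 hold. For every $R\ge1$,
$$\mathcal B_n\le C(\Delta_n^{1/2}+n^{-1/2}),\qquad \Delta_n\le CR^3(\mathcal B_n+n^{-1/2})+Ce^{-cR^2}.$$
Hence, along any sequence of such problems, $\mathcal B_n\to0$ if and only if $\Delta_n\to0$.

High dimension alone is therefore insufficient. Take the tangent features $(1,\mathbf 1\{x^{(1)}>0\}x)$ of a single ReLU unit with an intercept, with $X$ uniform on the sphere, $p\ge n^6$ and $\lambda_0=1$. About half of the $s_i$ approach $1$ and the rest approach $2$, so $\Delta_n\to1/8$.

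## 5 An Exact Comparison

**Data.** Let $X$ be uniform on the unit sphere, $U=\operatorname{sign}X^{(1)}$ and $S(t)=\operatorname{sign}(t-1/2)$. Take $f(t\mid x)=1+US(t)/2$ and $Y=U$, so that $\varphi\equiv0$. Use $\psi=x^{\otimes j}$, where $j$ is fixed and $p^j\ge n^6$. Let $a=1$ and $K=2\lceil n^{1/3}\rceil$. Every method receives the true weights and a fixed weight decay $\lambda_0\ge0$.

**Baselines.** Write $g=\theta^\top\psi+A_0^\top b$.

- *Weighted loss alone* fits $g$ with $\omega_i=w_i$ and applies (3).
- *Post hoc correction* fits $g$ with $\omega_i=1$ and adds $n^{-1}\sum_iw_i\{Y_i-\hat g(Z_i)\}\Pi_{T_i}$ to (3).
- The *two-term loss* has the form used by Dragonnet and VCNet. For fixed $\beta>0$ it minimizes
$$\frac1{1+\beta}\sum_i\big[\{Y_i-g(Z_i)\}^2+\beta\{Y_i-m(Z_i)\}^2\big]+\lambda_0\|(\theta,A_0)\|^2$$
and applies (3). At $\lambda_0=0$ it is defined by the limit.

**Theorem 4 (Separation and sharpness):**

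(a) The $L^1$ errors converge in probability to the following limits.

| Method | Limiting error |
|---|---|
| Weighted loss alone | $2/(4+3\lambda_0)$ |
| Post hoc correction | $2/(4+4\lambda_0)$ |
| Two-term loss | $2/\{4+(4+\beta)\lambda_0\}$ |
| WTR, averaging $\hat\epsilon(t)\hat w_i$ over observed weights | $1/2$ |
| **WTR with estimator (3)** | **0** |

(b) Instead let $T$ be uniform and independent of $X$, with $Y=US(T)$, $\psi=(1+x^{(1)}/2)x^{\otimes j}$, $\lambda_0=0$ and $p=o(n^{2/3})$. The conditions of Theorem 1 and Proposition 1(a) hold, and $\|\hat\varphi-\varphi\|_1\ge cp^{-1/2}$ with probability tending to one.

## 6 Conclusion

In the kernel regime with concentrated features, a clever covariate trained under a single loss does the work of cross-fitting, even when the network memorizes the outcomes. When leave-one-out variances are unequal, this can fail. The explicit leave-one-out estimator of Lemma 2 then remains valid.

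The results have limits. They do not cover features learned on the same sample. They concern integrated absolute error and discontinuous splines, and they do not provide confidence intervals. The weight error $r_2$ is an input, and we make no claim that a particular balancing method makes it small.

---

# Supplementary Material

## A Definitions and Leave-One-Out Identities

**Reduction of early stopping to weight decay.** Let $\lambda_0>0$. Take the upward-oriented contour formed by the rays $\arg\lambda=\pm3\pi/4$, $|\lambda|\ge\lambda_0$, joined by the arc $|\lambda|=\lambda_0$ through the positive axis. Put $d\nu=e^{\lambda/\lambda_0}d\lambda/(2\pi i\lambda)$. The residue theorem gives
$$\int d\nu=1,\qquad\int\frac{d\nu(\lambda)}{x+\lambda}=\frac{1-e^{-x/\lambda_0}}{x}\quad(x\ge0).$$
By the spectral theorem, the early-stopped parameter is the $\nu$-average of the weight-decay solutions with complex penalty $\lambda$. Estimators (3) and (4) are linear in the parameter. Moreover, $\int(1+|\lambda|)^k\,d|\nu|$ is bounded for each fixed $k$, because $\lambda_0\le L$.

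It therefore suffices to prove bounds in expectation for penalty $\lambda$, where $\lambda=\lambda_0$ or $\lambda$ lies on this contour. **In Sections A–C, the constant $C$ may include a fixed power of $1+|\lambda|$.** Transposes do not conjugate.

**Definitions.** Let $\Psi$ be a fixed feature map consisting of $\psi$ and at most $CK$ further coordinates, with $\|\Psi\|\le C$. Let $\mathbf\Psi$ have rows $\Psi(Z_i)^\top$, and put
$$\lambda_i=\lambda/\omega_i,\qquad G=\mathbf\Psi\mathbf\Psi^\top+\operatorname{diag}(\lambda_i),\qquad M=G^{-1}.$$
The fit to a vector $y$ is $m^y(z)=\Psi(z)^\top\mathbf\Psi^\top My$. Subscripts $-i$ and $-ij$ denote deletion of observations.

Call a subsample *good* if it satisfies the inequality in Assumption 4. Fits on other subsamples are zero. Subsamples of good samples are good. Let $\mathcal E$ be the event that the full sample is good, and write $\mathbb E_{\mathcal E}W=\mathbb E(W\mathbf 1_{\mathcal E})$. All matrix statements below are made on $\mathcal E$.

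**Norm bounds.** Define $\bar G$ as $G$ with $|\lambda|$ in place of $\lambda$. Then $\|\bar G^{-1}\|\le L$ and $\|\bar G^{-1/2}\mathbf\Psi\|\le1$. Also
$$\bar G^{-1/2}G\bar G^{-1/2}=Q+e^{i\arg\lambda}(I-Q)\quad\text{for some }0\preceq Q\preceq I.$$
This matrix is normal, and its eigenvalues have modulus between $\cos(3\pi/8)>1/3$ and $1$. Hence
$$\|\bar G^{-1/2}G\bar G^{-1/2}\|\le1,\qquad\|\bar G^{1/2}M\bar G^{1/2}\|\le3.\tag{A1}$$
In particular $\|M\|+\|M\mathbf\Psi\|\le C$, $\|\mathbf\Psi^\top M\mathbf\Psi\|\le3$, and $\sup_z|m^y(z)|\le C\|y\|$.

Put $|y|_G=n^{-1/2}\|\bar G^{-1/2}y\|$. For all $y,y',\Theta$,
$$\frac{|y^\top My'|}n\le3|y|_G|y'|_G,\qquad\|My\|_n\le C|y|_G,\qquad|y|_G\le C\|y-\mathbf\Psi\Theta\|_n+\frac{\|\Theta\|}{\sqrt n}.\tag{A2}$$
The last inequality gives $\mathbb E_{\mathcal E}|\mu|_G^2\le Cr_1^2$.

If a linear map $D$ depends only on the design, the conditional second moment of $D(Y-\mu)$ is at most $L\|D\|_F^2$. So, for design-dependent functions $d_i$ with $\|d_i\|_2^2\le CK$,
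$$\mathbb E_{\mathcal E}\Big\|\frac1n\sum_i\{M(Y-\mu)\}_i\,d_i\Big\|_2^2\le\frac{CK}n.\tag{A3}$$

By rescaling each bin, we also have $\|\Pi_s\|_1\le C$, $\|\Pi_s\|_2^2\le CK$, $\|\Pi g\|_\infty\le C\|g\|_\infty$, $\|b(t)\|\le C$ and $\|A\|=\sqrt K\|A^\top b\|_2$. Taylor's theorem gives $\|\varphi-\Pi\varphi\|_1\le CK^{-a}$.

**Deletion formulas.** Let $B_{-i}=\mathbf\Psi_{-i}^\top G_{-i}^{-1}\mathbf\Psi_{-i}$. Define the *self-influence* of observation $i$ by
$$c_i(t)=\Psi(X_i,t)^\top(I-B_{-i})\Psi(Z_i),$$
so that $|c_i|\le C$. Block inversion gives
$$\frac1{M_{ii}}=\lambda_i+c_i(T_i),\qquad c_i(t)=\frac{\{M\mathbf\Psi\,\Psi(X_i,t)\}_i}{M_{ii}},\tag{A4}$$
$$y_i-m^y_{-i}(Z_i)=\frac{(My)_i}{M_{ii}},\qquad (m^y-m^y_{-i})(X_i,t)=(My)_i\,c_i(t).\tag{A5}$$
Both $|M_{ii}|$ and $1/|M_{ii}|$ are thus at most $C$.

## B The Leave-One-Out Estimator

**Lemma 1:** Suppose $\mathbb E(Y^2\mid Z)\le C$, and write $m=m^Y$ and $v=\mathbb EY^2+1/n$. Then
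$$\mathbb E\|m_{-1}\|_P^2\le Cv,\qquad\mathbb E\|m_{-1}-m_{-12}\|_P^2+\mathbb E\|m-m_{-1}\|_P^2\le Cv/n.$$
Further, let $\xi(O,g)$ be Hilbert-valued, with $\mathbb E\|\xi(O,0)\|^2\le qv$ and $\mathbb E\|\xi(O,g)-\xi(O,g')\|^2\le q\|g-g'\|_P^2$ for fixed $g,g'$. Put $\bar\xi(g)=\mathbb E\xi(O,g)$. Then
$$\mathbb E\Big\|\frac1n\sum_i\{\xi(O_i,m_{-i})-\bar\xi(m_{-i})\}\Big\|^2\le\frac{Cqv}n.$$

*Proof.* Given the design, every fitted value has second moment at most $Cn$. So $\mathcal E^c$ contributes at most $Cn^{-2}$ to the mean squares in the first display. Let $\alpha=MY$. The first bound follows from (A5), exchangeability and $\|\alpha\|\le C\|Y\|$.

Let $e_i=Y_i-m_{-12}(Z_i)$ for $i=1,2$. Block inversion shows that $(\alpha_1,\alpha_2)^\top$ equals the leading $2\times2$ block of $M$ times $(e_1,e_2)^\top$. The inverse of this block has entries $\lambda_i\mathbf 1\{i=j\}+\Psi(Z_i)^\top(I-B_{-12})\Psi(Z_j)$, which are bounded. Hence
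$$|m_{-1}(Z_1)-m_{-12}(Z_1)|=\Big|e_1-\frac{\alpha_1}{M_{11}}\Big|=\Big|\frac{M_{12}e_2}{M_{11}}\Big|\le C|M_{12}|(|\alpha_1|+|\alpha_2|).$$
Each row of the symmetric matrix $M$ has bounded norm, so $\sum_{i,j}|M_{ij}|^2(|\alpha_i|^2+|\alpha_j|^2)\le C\|Y\|^2$. Averaging over the $n(n-1)$ ordered pairs gives $\mathbb E\|m_{-1}-m_{-12}\|_P^2\le Cv/n$. The same argument with $n+1$ observations bounds $\mathbb E\|m-m_{-1}\|_P^2$.

Let $\zeta_i$ be the centered summands. They satisfy $\mathbb E\|\zeta_i\|^2\le Cqv$. Define $\zeta_1',\zeta_2'$ in the same way with $m_{-12}$. Both $\zeta_2$ and $\zeta_2'$ have mean zero given all observations but $O_2$, and $\zeta_1'$ does not involve $O_2$. The same holds with the indices exchanged. Therefore
$$|\mathbb E\langle\zeta_1,\zeta_2\rangle|=|\mathbb E\langle\zeta_1-\zeta_1',\zeta_2-\zeta_2'\rangle|\le Cqv/n.$$
Expanding the square completes the proof. ∎

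For a weight vector $u$, define two linear maps of $y$:
$$\mathcal J_uy=\frac1n\sum_i\big\{\Pi\,m^y_{-i}(X_i,\cdot)-u_i\,m^y_{-i}(Z_i)\,\Pi_{T_i}\big\},\qquad\mathcal L_uy=\mathcal J_uy+\frac1n\sum_iu_iy_i\Pi_{T_i}.$$
Thus $\mathcal L_uY$ is the leave-one-out doubly robust estimator.

**Lemma 2:** We have $\mathbb E\|\mathcal J_wY\|_2^2\le CKv/n$. For any design-dependent $u\in[0,L]^n$,
$$\mathbb E_{\mathcal E}\|\mathcal L_uY-\Pi\varphi\|_1\le C\big\{\sqrt{K/n}+r_1(\mathbb E\|u-w\|_n^2)^{1/2}\big\}.$$

*Proof.* Apply Lemma 1 with $\xi(O,g)=\Pi g(X,\cdot)-w(Z)g(Z)\Pi_T$ and $q=CK$. Here $\bar\xi\equiv0$, which gives the first bound. The i.i.d. terms $w_iY_i\Pi_{T_i}$ have mean $\Pi\varphi$ and second moment at most $CK$. This proves the second bound for $u=w$. In general, (A5) gives
$$\mathcal L_uY-\mathcal L_wY=\frac1n\sum_i(MY)_i\,\frac{u_i-w_i}{M_{ii}}\,\Pi_{T_i}.$$
The contribution of $Y-\mu$ is bounded by (A3). The contribution of $\mu$ has $L^1$ norm at most $C\|u-w\|_n|\mu|_G$, by (A2). Apply Cauchy–Schwarz. ∎

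## C Proofs of Theorems 1 and 2

**Lemma 3 (Self-influence depends mainly on the dose):** There is a design-dependent function $\Gamma$ on $[0,1]^2$ such that $\Gamma(t,\cdot)$ and $t\mapsto\Gamma(t,t)$ have derivatives up to order $a$ bounded by $C$, and
$$\delta_i=\|c_i-\Gamma(\cdot,T_i)\|_2+|c_i(T_i)-\Gamma(T_i,T_i)|$$
satisfies $\mathbb E_{\mathcal E}\|\delta\|_n^2\le C(\eta^2+K/n)$.

*Proof.* A superscript $\circ$ denotes quantities computed from $\psi$ alone. Let $B^\circ=\mathbf\Psi^{\circ\top}M^\circ\mathbf\Psi^\circ$, and set
$$\Gamma(t,t')=\int\psi(x,t)^\top(I-B^\circ)\psi(x,t')\,dF(x).$$
The derivative bounds follow from Assumption 3. Define $\Gamma_{-i}$ likewise with $B^\circ_{-i}$. We compare $c_i$, $c_i^\circ$, $\Gamma_{-i}$ and $\Gamma$ in turn.

First, pad $\mathbf\Psi^\circ$ with zero columns. The matrices $M-M^\circ$ and $M\mathbf\Psi-M^\circ\mathbf\Psi^\circ$ have rank at most $CK$ and operator norm at most $C$. Their squared Frobenius norms are therefore at most $CK$. By (A4), $\sum_i\sup_t|c_i(t)-c_i^\circ(t)|^2\le CK$.

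Second, set $B^\circ_{-i}=0$ when its subsample is not good. This matrix is independent of $Z_i$, with norm at most $3$ and rank at most $n$. Since $P\le L\,(F\otimes dt)$, the definition of $\eta$ gives
$$\mathbb E\|c_i^\circ-\Gamma_{-i}(\cdot,T_i)\|_2^2+\mathbb E|c_i^\circ(T_i)-\Gamma_{-i}(T_i,T_i)|^2\le C\eta^2.$$

Third, $B^\circ-B^\circ_{-i}=u_iu_i^\top/M^\circ_{ii}$, where $u_i^\top$ is row $i$ of $M^\circ\mathbf\Psi^\circ$. For every $x$,
$$\sum_i\sup_t|u_i^\top\psi(x,t)|^2\le2\int_0^1\big(\|M^\circ\mathbf\Psi^\circ\psi\|^2+\|M^\circ\mathbf\Psi^\circ\partial_t\psi\|^2\big)\,dt\le C.$$
Hence $\sum_i\|\Gamma_{-i}-\Gamma\|_\infty\le C$. The three bounds together prove the lemma. ∎

Define $d_i=\Pi c_i-\hat w_i\{\lambda_i+c_i(T_i)\}\Pi_{T_i}$. By (A4) and (A5), for every $y$,
$$\frac1n\sum_i\Pi\,m^y(X_i,\cdot)=\mathcal L_{\hat w}y+\frac1n\sum_i(My)_i\,d_i.\tag{C1}$$

Let $\hat G$ be the matrix $G$ formed from the full rows $(\psi(Z_i),b(T_i),\hat w_ib(T_i))$, and put $\alpha=\hat G^{-1}Y$. The bounds (A1)–(A3) apply to $\hat G$ even if $\hat w$ depends on the design.

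**Lemma 4 (Joint training absorbs self-influence):** For design-dependent $\hat w$ and $d_i$ computed from any $\Psi$ as in Section A,
$$\mathbb E_{\mathcal E}\Big\|\frac1n\sum_i\alpha_id_i\Big\|_1\le C\big(\sqrt{K/n}+K^{-a}+r_1\eta\big).$$

*Proof.* Since $\|d_i\|_2^2\le CK$, the contribution of $Y-\mu$ is bounded by (A3).

For the contribution of $\mu$, take any $g$ with $|g|\le1$. Put $v=\Pi g$ and $d^g_i=\int g\,d_i$. By Lemma 3, uniformly in $g$,
$$d_i^g=\int v(t)\Gamma(t,T_i)\,dt-\hat w_i\lambda_iv(T_i)-\hat w_i\Gamma(T_i,T_i)v(T_i)+O(\delta_i).$$
The product $\hat w_i\lambda_i$ equals $\lambda$ when $\omega_i=\hat w_i$, and $\lambda\hat w_i$ when $\omega_i=1$.

On each bin, replace $\int v(t)\Gamma(t,\cdot)\,dt$ and $t\mapsto\Gamma(t,t)$ by Taylor polynomials of degree $a-1$. Since $v\in V_{a-1}$ is bounded, we obtain bounded $q_0,q_1\in V_{2a-2}$ with
$$d_i^g=q_0(T_i)+\hat w_iq_1(T_i)+O(\delta_i+K^{-a}).$$
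The first two terms belong to model (1), with a parameter of squared norm at most $CK$. By (A2),
$$\sup_g|d^g|_{\hat G}\le C\big(\|\delta\|_n+K^{-a}+\sqrt{K/n}\big).$$
The $L^1$ norm to be bounded is $\sup_gn^{-1}|(d^g)^\top\hat G^{-1}\mu|\le3|\mu|_{\hat G}\sup_g|d^g|_{\hat G}$. Cauchy–Schwarz, Lemma 3 and $r_1\le\sqrt L$ finish the proof. ∎

**Proof of Theorem 1.** Since $\hat w$ is fixed, we may take $\Psi=(\psi,b,\hat wb)$. Then (C1) reads $\hat\varphi=\mathcal L_{\hat w}Y+n^{-1}\sum_i\alpha_id_i$. Lemmas 2 and 4 give
$$\mathbb E_{\mathcal E}\|\hat\varphi-\varphi\|_1\le C\big\{K^{-a}+\sqrt{K/n}+r_1(r_2+\eta)\big\}.$$
The event $\mathcal E^c$ contributes at most $Cn^{-3}$. Substitute $K\asymp n^{1/(2a+1)}$. For early stopping, integrate against $|\nu|$. ∎

**Proof of Theorem 2.** We may take $\omega_i=1$, since the interpolant does not depend on $\omega$. Now let $\Psi=(\psi,b)$. Write $h=H\hat A$, so that $h_i=\hat w_i\hat\epsilon(T_i)$. Since $\hat G=G+HH^\top$ and $\hat A=H^\top\alpha$, we have $G\alpha=Y-h$ and $\hat g=m^{Y-h}$. By (C1) and (4),
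$$\tilde\varphi=\mathcal L_{\hat w}Y+\frac1n\sum_i\alpha_id_i-\mathcal J_{\hat w}h.\tag{C2}$$

*Step 1: a design event.* Let $S_i$ be i.i.d. positive semidefinite matrices with trace at most $C$, mean $\Sigma$ and average $\hat\Sigma$. For $\tau=C'\log n/n$ with $C'$ large, with probability tending to one,
$$\hat\Sigma\preceq2\Sigma+\tau I,\qquad\Sigma\preceq2\hat\Sigma+\tau I.\tag{C3}$$
This follows from the inequality of Hsu et al. (2012). For i.i.d. centered symmetric $W_i$ with $\|W_i\|\le s$, $\|\mathbb EW_i^2\|\le s$ and $\operatorname{tr}\mathbb EW_i^2\le sk$, it states that the largest eigenvalue of their average exceeds $\sqrt{2su/n}+su/(3n)$ with probability at most $ku/(e^u-u-1)$. The bound is dimension-free and extends to $\ell^2$ by truncation. Apply it to $W_i=\pm(\Sigma+\tau I)^{-1/2}(S_i-\Sigma)(\Sigma+\tau I)^{-1/2}$, with $s=k=C/\tau$ and $u=3\log n$.

Let $\mathcal G\subset\mathcal E$ be the event on which the following hold:

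- condition (5), and $\max_i|\hat w_i-w_i|\le r$;
- every bin has at most $2Ln/K$ observations, so that $\|\hat\epsilon\|_n\le C\|\hat\epsilon\|_2$;
- (C3) for both $S_i=\Psi\Psi^\top(Z_i)$ and $S_i=\int\Psi\Psi^\top(X_i,t)\,dt$.

This event does not depend on $\lambda$. Its limiting probability is arbitrarily close to one if $r=\min(L,Dr_2)$ with $D$ large. Apply Lemma 2 with $u=\hat w$ on $\mathcal G$ and $u=w$ elsewhere. Together with Lemma 4, this shows that the first two terms of (C2) have expected $L^1$ error on $\mathcal G$ at most $C\{K^{-a}+\sqrt{K/n}+r_1(r+\eta)\}$.

*Step 2: the size of $\hat\epsilon$.* Adding features increases $\bar G$. So (A1), applied to both $G$ and $\hat G$, gives
$$\|\bar G^{-1/2}G\alpha\|\le\|\bar G^{1/2}\alpha\|\le3\|\bar G^{-1/2}Y\|.$$
Thus the linear map $Y\mapsto h$ has rank at most $CK$ and satisfies $|h|_G\le4|Y|_G$. Separating $\mu$ from the noise gives $\mathbb E_{\mathcal E}|h|_G^2\le C(r_1^2+K/n)$. On $\mathcal G$, condition (5) and $\bar G\preceq(1+L|\lambda|)G_0$ imply $\|\hat\epsilon\|_2\le C|h|_G$.

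*Step 3: the last term of (C2).* Let $\Theta_y=\mathbf\Psi^\top My$. On $\mathcal G$, positivity and (C3) give, for every $y$,
$$\frac1n\sum_i\|m^y(X_i,\cdot)\|_2^2\le C\|m^y\|_n^2+C\tau\|\Theta_y\|^2\le C\log n\,\|y\|_n^2.$$
With (A5), this yields
$$\|\mathcal J_wy\|_1\le C\sqrt{\log n}\,\|y\|_n,\qquad\|(\mathcal J_{\hat w}-\mathcal J_w)y\|_1\le Cr\|y\|_n.$$
Now decompose
$$\mathcal J_{\hat w}h=(\mathcal J_{\hat w}-\mathcal J_w)h+\mathcal J_w\{(\hat w-w)\hat\epsilon\}+\sum_k\hat A_k\,\mathcal J_w(wb_k).$$
The first two terms have $L^1$ norm at most $Cr\sqrt{\log n}\,\|\hat\epsilon\|_2$. For the third, apply Lemma 2 to the noiseless outcomes $wb_k$, for which $v\le C/K$. This gives $\sum_k\mathbb E\|\mathcal J_w(wb_k)\|_2^2\le CK/n$. Since $\|\hat A\|=\sqrt K\|\hat\epsilon\|_2$, Cauchy–Schwarz and Step 2 give
$$\mathbb E\big(\|\mathcal J_{\hat w}h\|_1\mathbf 1_{\mathcal G}\big)\le C\big(r_1+\sqrt{K/n}\big)\big(r\sqrt{\log n}+K/\sqrt n\big).$$

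For large $n$ we have $\log n\le K\le\sqrt n$. The total error on $\mathcal G$ is therefore at most $C\{K^{-a}+K/\sqrt n+r_1(r\sqrt{\log n}+\eta)\}$ in expectation. Integrate against $|\nu|$ if needed, substitute $K$, and apply Markov's inequality. ∎

## D Proof of Proposition 1

(a) The real and imaginary parts of $x\mapsto\psi(x,t)^\top B\psi(x,t')$ are $2L^2$-Lipschitz. Hence $\eta^2\le C/p$.

(b) We may take $\psi=(\sqrt{c_j}\,x^{\otimes j}\otimes N(t))_{j\ge0}$, which satisfies Assumption 3. For independent $X,X'$ and fixed $j$, we have $\mathbb E(X^\top X')^{2j}\le C_jp^{-j}$.

Choose $j\ge5\ell+1$ with $c_j>0$. The Gram matrix dominates that of block $j$. The diagonal of the latter is bounded below, because $N$ is a finite partition of unity. Its off-diagonal part has expected squared Frobenius norm at most $Cn^2p^{-j}\le Cn^{-3}/p$. Markov's inequality gives Assumption 4.

For $B=I$, the variance in the definition of $\eta$ is zero. For the other $B$, split $\psi=\psi_{\rm lo}+\psi_{\rm hi}$, where $\psi_{\rm hi}$ contains the degrees $j\ge2\ell+2$. Let $\Sigma_{\rm hi}=\mathbb E\,\psi_{\rm hi}\psi_{\rm hi}^\top(X,t)$. Then $\|\Sigma_{\rm hi}\|_F^2\le C\,\mathbb E(X^\top X')^{4\ell+4}$, so
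$$\mathbb E\|B\psi_{\rm hi}(X,t)\|^2\le n\|\Sigma_{\rm hi}\|_F\le Cnp^{-\ell-1}\le C/p.$$
The same holds for $B^\top$. Terms involving $\psi_{\rm hi}$ therefore have second moment at most $C/p$. The remaining term is Lipschitz in $x$. Its variance is at most $C/p$, by the Poincaré inequality on the sphere and the density bound. ∎

## E Proof of Theorem 3

Here $\lambda=\lambda_0$ is real, and $G$ and $M$ refer to $\psi$. Put $\bar s=n^{-1}\sum_is_i$ and $\bar m=n^{-1}\sum_is_i^{-1}$. On $\mathcal E$ we have $c\le s_i\le C$, and hence
$$\bar s\bar m-1=\frac1{2n^2}\sum_{i,j}\frac{(s_i-s_j)^2}{s_is_j}\asymp\|s-\bar s\|_n^2.$$

Lemma 1 uses only bounded features and Assumption 4. Apply it with $\xi(O,g)=h(Z)\{Y-g(Z)\}$, for fixed bounded $h$ and bounded $Y$. With (A5) and the bound on $\|m-m_{-1}\|_P$, it gives
$$\mathbb E_{\mathcal E}\Big|\frac1n\sum_i\frac{h_i(MY)_i}{M_{ii}}-\int h(\mu-m^Y)\,dP\Big|\le\frac C{\sqrt n}.\tag{E1}$$
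This holds equally for the features $(\psi,h)$, whose matrices we denote by $\hat G$ and $\hat M$.

**Sufficiency.** Let $d_i=h_i/\hat M_{ii}$. The matrix $\hat M-M$ has rank one and bounded norm, so
$$\|d-\bar sh\|_n^2\le C(\|s-\bar s\|_n^2+1/n).$$
Since $h$ is a feature, (A2) gives $n^{-1}|d^\top\hat MY|\le C(\|s-\bar s\|_n+n^{-1/2})$. Combining this with (E1) proves the first inequality.

**Necessity.** Define the bilinear forms
$$\mathsf N(y,y')=n^{-1}y^\top My',\qquad\mathsf S(y,y')=n^{-1}y^\top\operatorname{diag}(s_i)My'.$$
Both are bounded by $C\|y\|_n\|y'\|_n$. For noiseless outcomes $Y=\mu(Z)$, the joint fit is
$$\hat m=m^\mu+\hat\epsilon(h-m^h),\qquad\hat\epsilon=\frac{\mathsf N(h,\mu)}{\mathsf N(h,h)+1/n}.$$
Multiply $\int h(\mu-\hat m)\,dP$ by this bounded denominator. Then apply (E1) with outcome $\mu$ and with outcome $h$. For all fixed $1\le h\le3$ and $|\mu|\le1$, we obtain
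$$\mathbb E_{\mathcal E}\big|\mathsf N(h,h)\,\mathsf S(h,\mu)-\mathsf N(h,\mu)\,\mathsf S(h,h)\big|\le C(\mathcal B_n+n^{-1/2}).\tag{E2}$$

We now draw $h$ and $\mu$ at random, independently of the sample. Partition the space into $n^4$ cells of equal probability, and let $\mu$ take independent random signs on the cells. Let $g=\sum_k\gamma_k\psi_k$ with independent standard normal $\gamma_k$. By Fubini's theorem, this series almost surely converges $P$-almost everywhere. Put
$$u=g+\mu,\qquad h'=2+u/R,$$
and let $h$ be $h'$ clipped to $[1,3]$.

Condition on a good design whose points lie in distinct cells. The excluded designs have probability $O(n^{-2})$. The vector $\mu$ then consists of independent signs, and
$$\mathbb E\,\mu u^\top=I,\qquad\Sigma_u:=\mathbb E\,uu^\top=G+(1-\lambda)I.$$
Taking traces gives the conditional means
$$\mathbb E\,\mathsf N(u,u)=1+(1-\lambda)\bar m,\quad\mathbb E\,\mathsf N(u,\mu)=\bar m,\quad\mathbb E\,\mathsf S(u,u)=\bar s+1-\lambda,\quad\mathbb E\,\mathsf S(u,\mu)=1.$$

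Each of these four variables is a quadratic form in independent signs and standard normals. Since $\operatorname{tr}\Sigma_u\le Cn$ and $\|M\Sigma_uM\|\le C$, its matrix has squared Frobenius norm at most $C/n$. Each variance is therefore at most $C/n$.

The constant in $h'$ is negligible. The intercept gives $\mathbf 1^\top M\mathbf 1\le1$, so $\|M\mathbf 1\|\le C$. Thus $\mathsf N(y,\mathbf 1)=\mathsf N(\mathbf 1,y)$ and $\mathsf S(y,\mathbf 1)$ are $O(\|y\|_n/\sqrt n)$. The terms $\mathsf S(\mathbf 1,u)$ and $\mathsf S(\mathbf 1,\mu)$ are centered, with variance at most $C/n$.

Clipping is also negligible. Gaussian tails give $\mathbb E\|h-h'\|_n^4\le Ce^{-cR^2}$, so replacing $h'$ by $h$ changes each form by at most $Ce^{-cR^2}$ in $L^2$.

Consequently, up to an error of $C(n^{-1/2}+e^{-cR^2})$ in $L^1$, the expression inside (E2) equals
$$R^{-3}\big[\{1+(1-\lambda)\bar m\}-\bar m(\bar s+1-\lambda)\big]=-R^{-3}(\bar s\bar m-1).$$
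Average (E2) over $(h,\mu)$, multiply by $R^3$, and decrease $c$. This proves the second inequality. If $\mathcal B_n\to0$, let $n\to\infty$ and then $R\to\infty$ to conclude that $\Delta_n\to0$. ∎

## F Proof of Theorem 4

In both parts, the off-diagonal part of the network's Gram matrix has expected squared Frobenius norm $O(n^{-4})$. So Assumption 4 holds for large $n$, and Proposition 1(a) applies. Deleting this off-diagonal part changes the dual vector by $O_p(n^{-3/2})$ and the spline coefficients by $O_p(n^{-1})$. We may thus treat the network's Gram matrix as diagonal.

For $a=1$, the basis $b$ consists of bin indicators. By Bernstein's inequality and a union bound, all bins contain of order $n^{2/3}$ points, and their frequencies of $U=1$ converge uniformly.

**(a)** The last row of the table follows from Theorem 1. For the others, by symmetry, consider $t>1/2$. There $U=1$ with probability $3/4$ and weight $2/3$, while $U=-1$ with probability $1/4$ and weight $2$. Conditionally on the dose,
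$$\mathbb EU=\tfrac12,\qquad\mathbb Ew=1,\qquad\mathbb E(wU)=0,\qquad\mathbb Ew^2=\int w\,dF=\tfrac43.$$

The network's Gram matrix is the identity. Minimizing over $\theta$ therefore leaves a regression on the spline terms, with observation weights $(1+\lambda_0/\omega_i)^{-1}$ and an asymptotically negligible ridge penalty. The network contributes $n^{-1}\sum_i\alpha_i=n^{-1}\sum_k\hat A_{0k}=O_p(K/n)$ to the plug-in average.

*Weighted loss alone.* The bin intercept converges to
$$\frac{(2/3+\lambda_0)^{-1}-(2+\lambda_0)^{-1}}{(2/3+\lambda_0)^{-1}+(2+\lambda_0)^{-1}}=\frac2{4+3\lambda_0}.$$

*Post hoc correction.* Put $\rho=\lambda_0/(1+\lambda_0)$. The intercept tends to $1/2$, and the training residuals to $\rho(U_i-1/2)$. The estimate tends to $(1-\rho)/2=2/(4+4\lambda_0)$.

*Two-term loss.* Put $\epsilon'=\beta\epsilon/(1+\beta)$. Completing the square turns each term of the loss into $(Y-g-\epsilon'w)^2+(\epsilon'w)^2/\beta$. This is a weight-decay fit with a clever covariate rescaled in each bin, so the diagonal approximation applies. In a bin with intercept $A_0$, the limiting criterion for $\lambda_0>0$ is
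$$\rho\,\mathbb E(U-A_0-\epsilon'w)^2+\epsilon'^2\,\mathbb Ew^2/\beta.$$
Its minimizer is $\epsilon'=-3\rho\beta/\{2(\rho\beta+4)\}$ and $A_0=1/2-\epsilon'$. These formulas also hold at $\lambda_0=0$, where zero loss forces $\epsilon=0$. The estimate tends to
$$A_0+\frac43\Big(1+\frac1\beta\Big)\epsilon'=\frac{2(1-\rho)}{\rho\beta+4}=\frac2{4+(4+\beta)\lambda_0}.$$

*Averaging observed weights.* Since $U=2-3w/2$, the WTR coefficients tend to $(2,-3/2)$. The observed weights have average tending to $1$, so the estimate tends to $1/2$.

**(b)** The diagonal entries of the Gram matrix are $D_i=(1+X_i^{(1)}/2)^2$, and $w\equiv1$. In each bin, the fitted spline term is
$$\hat q=\frac{\sum_iY_i/D_i}{\sum_i1/D_i+1/2}.$$
Hence $\hat q=q_*S+O_p(n^{-1/3})$, both in $L^1$ and on average over the sample, where $q_*=\mathbb E(U/D)/\mathbb E(1/D)$.

For $0\le y\le1/2$ we have $(1-y)^{-2}-(1+y)^{-2}\ge4y$. Also $1/D\le4$. Therefore
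$$|q_*|\ge\tfrac14\mathbb E|X^{(1)}|\ge cp^{-1/2}.$$
By interpolation, the network's contribution to (3) is the constant $n^{-1}\sum_i\{Y_i-\hat q(T_i)\}=O_p(n^{-1/3})$. Since $\varphi\equiv0$ and $n^{-1/3}=o(p^{-1/2})$, the claim follows. ∎
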